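# A SHORT PROOF OF THE IDR THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the induced dimension reduction (IDR) theorem of Sonneveld and van Gijzen. Let $A$ be a complex $N\times N$ matrix, $\mathcal G_0$ a full Krylov space of $A$, and $\mathcal S$ a subspace such that $\mathcal G_0\cap\mathcal S$ contains no nonzero invariant subspace of $A$. The theorem says that, for nonzero scalars $\omega_j$, the spaces $\mathcal G_j=(I-\omega_jA)(\mathcal G_{j-1}\cap\mathcal S)$ are nested and reach $\{0\}$ within $N$ steps. We obtain the two assertions, independently of each other, from one two-term identity between vectors. The proof does not compare the dimensions of the spaces, and it uses no polynomial bases, adjoints, or inverses. We also deduce the extended IDR theorem and, for exact arithmetic without breakdown, the bound of $N+N/s$ matrix-vector products for IDR($s$).

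**Key words.** induced dimension reduction, Krylov subspace methods, Sonneveld spaces, finite termination

**AMS subject classifications.** 65F10, 15A03

## 1. Introduction.

Most Krylov solvers for a nonsymmetric system

$$Ax=b,\qquad A\in\mathbb C^{N\times N},$$

are derived by making the residual orthogonal to a growing test space. IDR methods are derived by moving the residual through the shrinking spaces

$$\mathcal G_j=(I-\omega_jA)(\mathcal G_{j-1}\cap\mathcal S),\qquad j=1,2,\ldots, \tag{1.1}$$

where $\mathcal S$ is a fixed subspace. The idea is due to Sonneveld and first appeared in [7]. In 2008, Sonneveld and van Gijzen [5] developed it into the IDR($s$) family, whose first member is closely related to Bi-CGSTAB [6]. The family rests on the IDR theorem [5, Theorem 2.1], which guarantees, under a mild condition on $\mathcal S$, that the spaces do shrink to $\{0\}$.

These spaces have been studied in two ways. The first works with the recursion. In [5], the inclusions are proved by induction, after which a dimension count shows that the sequence can stall only at an invariant subspace inside $\mathcal S$. Neuenhofen [2] uses the same induction for more general spaces.

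The second approach replaces the recursion by a closed form. Sleijpen, Sonneveld, and van Gijzen [4] express $\mathcal G_j$ as a polynomial in $A$ applied to the orthogonal complement of a block Krylov space; see also Gutknecht [1]. Simoncini and Szyld [3] go on to describe the orthogonal complement of $\mathcal G_j$ as a rational Krylov space.

In this paper we show that the theorem needs neither the dimension count nor the closed form. It suffices to look at the vectors from which a single element of $\mathcal G_j$ was produced. These vectors already occur in [5, section 5.1], where they serve to analyze the residual polynomials. Our contribution is the observation that both parts of the theorem can be read off from them directly.

Section 2 contains the complete proof. Section 3 treats the rate of the dimension reduction and the termination of IDR($s$). In section 4 we compare the proof with the earlier approaches, and section 5 concludes.

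## 2. The IDR theorem.

We use the hypotheses of [5, Theorem 2.1]. In particular, both $A$ and the matrices $I-\omega_jA$ may be singular. A *full Krylov space* is a space $\operatorname{span}(v_0,Av_0,\ldots,A^Nv_0)$ with $v_0\neq0$. Such a space is invariant under $A$.

**THEOREM 2.1 (IDR).** *Suppose that $\mathcal G_0$ is a full Krylov space of $A\in\mathbb C^{N\times N}$, and that $\mathcal S$ is a subspace of $\mathbb C^N$ for which $\mathcal G_0\cap\mathcal S$ contains no nonzero invariant subspace of $A$. For any nonzero scalars $\omega_1,\omega_2,\ldots$, the spaces* (1.1) *satisfy*

(i) $\mathcal G_j\subseteq\mathcal G_{j-1}$ *for all $j\geq1$;*

(ii) $\mathcal G_N=\{0\}$.

*Proof.* Put $M_l=I-\omega_lA$. Written out, (1.1) says that $\mathcal G_j$ consists of the end points of the *chains*

$$w_0\xrightarrow{\,M_1\,}w_1\xrightarrow{\,M_2\,}\cdots\xrightarrow{\,M_j\,}w_j,\qquad w_0\in\mathcal G_0,\quad w_0,\ldots,w_{j-1}\in\mathcal S,$$

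where the arrows mean $w_l=M_lw_{l-1}$. Every chain lies in $\mathcal G_0$ and satisfies

$$Aw_l=(w_l-w_{l+1})/\omega_{l+1},\qquad 0\le l<j. \tag{2.1}$$

(i) Take a chain $w_0,\ldots,w_j$. By (2.1), the vectors $M_jw_0,\ldots,M_jw_{j-2}$ are in $\mathcal S$. Since the $M_l$ commute, $M_jw_0,\ldots,M_jw_{j-1}$ is therefore a chain. It has $j-1$ steps and ends in $w_j$, so $w_j\in\mathcal G_{j-1}$.

(ii) Take a chain $w_0,\ldots,w_N$. One of these $N+1$ vectors, say $w_k$, lies in the span $\mathcal U$ of its predecessors. Then $\mathcal U\subseteq\mathcal G_0\cap\mathcal S$, and $A\,\mathcal U\subseteq\mathcal U$ by (2.1). Hence $\mathcal U=\{0\}$, so $w_k=0$, and so $w_N=0$. ∎

*Remark.* The proof includes the cases $j=1$ and $k=0$, in which the relevant lists are empty and the empty span is $\{0\}$. The only property of $\mathcal G_0$ that it uses is invariance, so it also covers the common choice $\mathcal G_0=\mathbb C^N$. Part (i) does not use the hypothesis on $\mathcal G_0\cap\mathcal S$ and thus holds for every subspace $\mathcal S$. We use this fact in the next section.

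## 3. Dimension reduction and termination.

We now turn to the quantitative statements that accompany the IDR theorem in [5]. Any proper subspace of $\mathbb C^N$ is a null space $\mathcal S=\mathcal N(P^H)$, where $P\in\mathbb C^{N\times s}$ has rank $s\ge1$. We fix such a $P$ and write $d_j=\dim\mathcal G_j$.

### 3.1. The rate of reduction.

Case (a) below is the extended IDR theorem [5, Theorem 3.1]. Case (b) shows that the inclusions in Theorem 2.1 are strict until $\{0\}$ is reached.

**THEOREM 3.1 (extended IDR theorem).** *Let $\mathcal G_0$ be a full Krylov space of $A$, and define $\mathcal G_j$ by* (1.1) *with $\mathcal S=\mathcal N(P^H)$ and nonzero $\omega_j$. Assume that*

(a) *every $I-\omega_jA$ is nonsingular, or*

(b) *$\mathcal G_0\cap\mathcal S$ contains no nonzero invariant subspace of $A$.*

*Then*

$$0\le d_j-d_{j+1}\le d_{j-1}-d_j\le s,\qquad j\ge1. \tag{3.1}$$

*In case* (b), *moreover, $d_{j+1}<d_j$ whenever $d_j>0$.*

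*Proof.* The matrix $I-\omega_{j+1}A$ is injective on $\mathcal G_0\cap\mathcal S$. This is clear in case (a), and in case (b) a nonzero null vector would span an invariant subspace. Hence $d_{j+1}=\dim(\mathcal G_j\cap\mathcal S)$. As $\mathcal G_j\cap\mathcal S$ is the kernel of $P^H$ on $\mathcal G_j$, we get

$$d_j-d_{j+1}=\dim(P^H\mathcal G_j). \tag{3.2}$$

Nestedness gives $P^H\mathcal G_j\subseteq P^H\mathcal G_{j-1}\subseteq\mathbb C^s$, which proves (3.1).

If $d_j=d_{j+1}$, then by (3.1) the dimensions are constant from index $j$ on. In case (b) this constant is zero, by Theorem 2.1(ii). ∎

*Remark.* Identity (3.2) is equation (3.6) of [5]. The proof there continues with the null spaces of adjoint matrices, a step that is saved by comparing the images $P^H\mathcal G_j$.

### 3.2. The number of matrix-vector products.

We recall the prototype IDR($s$) algorithm of [5]. It produces iterates $x_n$ with residuals $r_n=b-Ax_n$, and $\mathcal G_0$ is the full Krylov space of $r_0\ne0$. Steps $n=0,\ldots,s-1$ have the form $x_{n+1}=x_n+\alpha_nr_n$, with scalars $\alpha_n$. For $n\ge s$, put

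$$\Delta R_n=(r_n-r_{n-1}\ \ \cdots\ \ r_{n-s+1}-r_{n-s}),$$

and form $\Delta X_n$ from the iterates in the same way. Step $n$ solves $(P^H\Delta R_n)c=P^Hr_n$ and sets

$$y_n=x_n-\Delta X_nc,\qquad v_n=r_n-\Delta R_nc.$$

Thus $v_n=b-Ay_n$ and $v_n\in\mathcal S$. If $v_n=0$, we stop with the exact solution $y_n$. Otherwise,

$$x_{n+1}=y_n+\omega_jv_n,\qquad r_{n+1}=(I-\omega_jA)v_n,\qquad j=\left\lfloor\frac{n+1}{s+1}\right\rfloor. \tag{3.3}$$

Given $r_0$, the computation of $y_n$ and $v_n$ takes $n$ products with $A$. We say that a run is *free of breakdown* if all matrices $P^H\Delta R_n$ that occur in it are nonsingular and all its $\omega_j$ are defined and nonzero.

In such a run,

$$r_n\in\mathcal G_j\quad\text{whenever } n\ge j(s+1). \tag{3.4}$$

Indeed, $r_0,\ldots,r_s\in\mathcal G_0$. Suppose that (3.4) holds up to some $n\geq s$, and take $j$ as in (3.3). Then $n-s\ge(j-1)(s+1)$, so $r_{n-s},\ldots,r_n\in\mathcal G_{j-1}$ and $v_n\in\mathcal G_{j-1}\cap\mathcal S$. Hence $r_{n+1}$ lies in $\mathcal G_j$, and by nestedness in all earlier spaces.

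The next bound is stated in [5, Corollary 3.2] for the generic case, in which the dimension drops by $s$ in each cycle. We make the absence of breakdown an explicit assumption, and genericity then need not be assumed separately.

**COROLLARY 3.2.** *In exact arithmetic, a run of IDR($s$) that is free of breakdown finds an exact solution after at most $N+N/s$ matrix-vector products, not counting the one for $r_0$.*

*Proof.* Since $s\le N$, it is enough to show that $v_n\ne0$ implies $n+1\le N+N/s$. Write $n=j(s+1)+k$ with $0\le k\le s$.

For $0\le i<j$, the columns of $\Delta R_{i(s+1)+s}$ lie in $\mathcal G_i$ by (3.4), and $P^H$ maps them to a basis of $\mathbb C^s$. Therefore $d_{i+1}\le\dim(\mathcal G_i\cap\mathcal S)=d_i-s$, and so $d_j\le N-js$.

By (3.4) again, $\mathcal G_j$ contains $r_n$ and the first $k$ columns of $\Delta R_n$. These columns are independent because $P^H\Delta R_n$ is nonsingular. If $r_n$ were in their span, then the unique solution $c$ would give $v_n=0$. Hence $k+1\le d_j\le N-js$, and

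$$n+1=(js+k+1)+j\le N+N/s.\qquad ∎$$

## 4. Relation with earlier proofs.

All of the arguments discussed here use that the $\omega_j$ are nonzero and that the dimension is finite. They differ in what has to be established along the way.

*Comparison with the recursive proof.* However tightly it is written, the proof in [5] has four stages:

1. An induction proves the inclusions.
2. A comparison of the dimensions of $\mathcal G_j$, $\mathcal G_j\cap\mathcal S$, and $\mathcal G_{j+1}$ shows that $\mathcal G_{j+1}=\mathcal G_j$ forces $\mathcal G_j\subseteq\mathcal S$.
3. Such a $\mathcal G_j$ is shown to be invariant, and hence zero.
4. The number of strict inclusions is bounded by $N$.

Stages 1 and 3 recover $Aw$ from $w$ and $(I-\omega A)w$, and (2.1) is the same device. In section 2, however, the induction on the inclusions is replaced by a single multiplication of a chain by $M_j$. Stage 2 disappears, because $\mathcal U$ is spanned by vectors that lie in $\mathcal S$ by definition. Termination also no longer depends on nestedness.

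*Comparison with the closed form.* This is the closest earlier work. With $\Omega_j(t)=(1-\omega_1t)\cdots(1-\omega_jt)$, the description in [4] and [1] reads, in our notation,

$$\mathcal G_j=\Omega_j(A)\,\{w\in\mathcal G_0:\ w,Aw,\ldots,A^{j-1}w\in\mathcal S\}. \tag{4.1}$$

It is foreshadowed in [5, section 5], where the vectors $\Omega_l(A)w$ are exactly our chains. The theorem can be deduced from (4.1): one applies the factor $I-\omega_jA$ first to obtain (i), and one uses the invariance of the Krylov space of $w$ to obtain (ii). That the order of the factors is immaterial is noted, for instance, in [2, section 2.2].

A complete proof along these lines must first establish (4.1). This amounts to writing out the recursion and then exchanging the polynomial basis $\Omega_0,\ldots,\Omega_{j-1}$ for the monomials. Section 2 can be viewed as this route with the exchange, and hence (4.1) itself, removed: identity (2.1) already tells us how $A$ acts on the vectors that the definition supplies. Part (ii) then becomes the classical argument that a Krylov sequence spans an invariant subspace as soon as it becomes dependent, applied to the chain.

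*Comparison with the dual description.* For $\mathcal G_0=\mathbb C^N$, the orthogonal complement of $\mathcal G_j$ is a rational block Krylov space [3]. Neuenhofen [2, Lemma 2] writes it in a form from which nestedness is evident. His derivation starts from (4.1) and inverts the factors $I-\omega_jA$, so it does not cover the singular factors that Theorem 2.1 allows.

## 5. Concluding remarks.

We have proved the IDR theorem under its original hypotheses from two facts about chains:

1. Multiplying a chain, without its last vector, by its last factor gives a shorter chain with the same end point.
2. A chain of $N$ steps ends in zero, since otherwise an initial part of it would span a nonzero invariant subspace in $\mathcal G_0\cap\mathcal S$.

The earlier proofs are also elementary, and the individual ingredients of ours are familiar. The simplification is that each assertion now follows directly from the definition and identity (2.1), with no intermediate result about the spaces $\mathcal G_j$. We are not aware of an earlier proof in this form.

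## REFERENCES

[1] M. H. Gutknecht, *IDR explained*, Electron. Trans. Numer. Anal., 36 (2010), pp. 126–148.

[2] M. P. Neuenhofen, *M(s)stab(ℓ): A generalization of IDR(s)stab(ℓ) for sequences of linear systems*, preprint, arXiv:1604.06043, 2016.

[3] V. Simoncini and D. B. Szyld, *Interpreting IDR as a Petrov–Galerkin method*, SIAM J. Sci. Comput., 32 (2010), pp. 1898–1912.

[4] G. L. G. Sleijpen, P. Sonneveld, and M. B. van Gijzen, *Bi-CGSTAB as an induced dimension reduction method*, Appl. Numer. Math., 60 (2010), pp. 1100–1114.

[5] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008), pp. 1035–1062.

[6] H. A. van der Vorst, *Bi-CGSTAB: A fast and smoothly converging variant of Bi-CG for the solution of nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 631–644.

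[7] P. Wesseling and P. Sonneveld, *Numerical experiments with a multiple grid and a preconditioned Lanczos type method*, in Approximation Methods for Navier-Stokes Problems, Lecture Notes in Math. 771, Springer-Verlag, Berlin, 1980, pp. 543–562.
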